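# The Exact Convergence Exponent of the Parallel Log-Additive Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the log-additive update of Dekel, Shalev-Shwartz and Singer for regression with the symmetric ε-insensitive logistic loss. Their main theorem bounds the decrease in loss on a single iteration. We strengthen this bound and use it to determine the worst-case rate of the unmodified parallel update, in terms of the norm of a competing regressor. The excess loss after $T$ iterations decays like $T^{-1/p}$, where $p=(3+e^{\varepsilon})/\sqrt{8(1+e^{\varepsilon})}$. The bound needs no regularization and involves neither a condition number of the data matrix nor the diameter of a level set. For every $\varepsilon>0$ and every relative accuracy, we construct training sets on which the resulting number of iterations is necessary, up to a factor that depends only on $\varepsilon$. The update therefore has the $1/T$ rate of gradient descent if and only if $\varepsilon=0$. We also give a polynomial rate for arbitrary update templates, and show that the parallel update for logistic classification has no rate of this kind from an arbitrary starting point.

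## 1. Introduction

This paper concerns the number of iterations that a boosting-style algorithm needs in order to fit a linear regressor. The input consists of $m$ examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\mathbb R$ and an insensitivity parameter $\varepsilon\ge0$. The quality of a regressor $\boldsymbol\lambda\in\mathbb R^n$ is measured by

$$\mathrm{Loss}(\boldsymbol\lambda)=\sum_{i=1}^m L(\boldsymbol\lambda\cdot\mathbf x_i-y_i),\qquad L(\delta)=\log(1+e^{\delta-\varepsilon})+\log(1+e^{-\delta-\varepsilon}).$$

Dekel et al. (2005) introduced this *log-loss* together with a family of *log-additive* updates for minimizing it. The family adapts the classification algorithms of Collins et al. (2002). At one extreme is a sequential update in the style of AdaBoost. At the other is a parallel update in the style of iterative scaling (Darroch and Ratcliff, 1972). Theorem 1 of Dekel et al. bounds the progress of each iteration from below. From it they deduce convergence for a regularized loss, without a rate.

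Later analyses of related algorithms are of three kinds. Linear rates are known for boosting (Rätsch et al., 2001; Telgarsky, 2012) and for iterative scaling and its generalizations (Huang et al., 2010; Laude and Patrinos, 2022). They rest on regularization or on data-dependent curvature constants. General results on the minimization of surrogates give a $1/T$ rate in terms of the radius of the initial level set (Mairal, 2013). That radius can be arbitrarily large even when a regressor of small norm fits the data well. The third kind of bound depends instead on the norm of a competitor $\mathbf u$. The closest work to ours is that of Mukherjee et al. (2013), who proved that AdaBoost comes within $\eta$ of the average exponential loss of $\mathbf u$ in $13\|\mathbf u\|_1^6\eta^{-5}$ rounds. Their analysis is for a sequential update. We know of no bound of this kind for the parallel log-additive update.

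We prove such a bound and show that it is tight. Throughout the paper,

$$\kappa=\frac{1+e^{\varepsilon}}2,\qquad p=\frac{1+\kappa}{2\sqrt\kappa}. \tag{1}$$

Let $r$ be the initial excess loss over $\mathbf u$. For every $\varepsilon>0$, the worst-case number of parallel iterations needed to divide this excess by $\Gamma>1$ is

$$\Theta\!\left(\frac{R^2}{r}\,(\Gamma^{p}-1)\right),$$

where the hidden constants depend only on $\varepsilon$. Here $R$ is a weighted Euclidean norm of $\mathbf u$ plus explicit additive terms, which are negligible in the lower bound. The exponent $p$ equals $1$ at $\varepsilon=0$, is about $4.38$ at $\varepsilon=5$, and grows like $e^{\varepsilon/2}/\sqrt8$. Widening the insensitivity region thus changes the order of convergence.

Section 2 recalls the update and proves two sharper bounds on its progress. Section 3 turns them into rates, and Section 4 gives the matching lower bound. Section 5 draws a consequence for classification, and Section 6 discusses what remains open. Two lemmas used in the lower bound are proved in Appendix A.

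## 2. Progress of the Log-additive Update

The update is built from the weight functions

$$q^-(\delta)=\frac1{1+e^{\varepsilon-\delta}},\qquad q^+(\delta)=\frac1{1+e^{\varepsilon+\delta}}.$$

Their difference $q^--q^+$ is $L'$. Their sum is

$$h(\delta)=q^-(\delta)+q^+(\delta)=1-\frac{\sinh\varepsilon}{\cosh\varepsilon+\cosh\delta},$$

which rises from $h(0)=1/\kappa$ towards $1$ as $|\delta|$ grows. Since $L''=q^-(1-q^-)+q^+(1-q^+)$, differentiation gives

$$|(\log q^\pm)'|\le1,\qquad |(\log h)'|\le1,\qquad 0<L''\le\min\{h,\tfrac12\},\qquad |L'''|\le\tfrac12. \tag{2}$$

The algorithm receives a finite set $\mathcal A\subset\mathbb R^n_+$ of *templates*, each satisfying $\sum_ja_j|x_{i,j}|\le1$ for all $i$. It starts from $\boldsymbol\lambda_1=\mathbf 0$. On iteration $t$ it computes the discrepancies $\delta_{t,i}=\boldsymbol\lambda_t\cdot\mathbf x_i-y_i$ and

$$W^\pm_{t,j}=\sum_{i:x_{i,j}>0}q^\pm(\delta_{t,i})|x_{i,j}|+\sum_{i:x_{i,j}<0}q^\mp(\delta_{t,i})|x_{i,j}|,\qquad s_{t,j}=\frac12\log\frac{W^+_{t,j}}{W^-_{t,j}}.$$

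It then picks a template $\mathbf a_t\in\mathcal A$ that maximizes $\sum_ja_j\big(\sqrt{W^+_{t,j}}-\sqrt{W^-_{t,j}}\big)^2$, and sets

$$\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\boldsymbol\Lambda_t,\qquad \Lambda_{t,j}=a_{t,j}s_{t,j}.$$

We call the update *parallel* if $\mathcal A$ consists of a single template with positive entries. The *standard* parallel template has all entries equal to $\rho=1/\max_i\|\mathbf x_i\|_1$.

Let $c_j=\sum_i|x_{i,j}|$. After discarding features that vanish on the sample, we may assume $c_j>0$. We write

$$\Delta_t=\mathrm{Loss}(\boldsymbol\lambda_t)-\mathrm{Loss}(\boldsymbol\lambda_{t+1}),\qquad \mathbf g_t=\nabla\mathrm{Loss}(\boldsymbol\lambda_t),\qquad D_{t,j}=W^+_{t,j}+W^-_{t,j},$$

and drop the index $t$ when a single iteration is considered. Then

$$g_j=W_j^--W_j^+,\qquad D_j=\sum_ih(\delta_i)|x_{i,j}|\in[c_j/\kappa,\,c_j],\qquad \tanh s_j=-g_j/D_j. \tag{3}$$

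Keeping only the first term of the maximum below gives the main theorem of Dekel et al. That term never exceeds $c_j$, whereas the second grows with the length of the step.

**Theorem 1** *For any set of templates, every iteration satisfies*

$$\Delta_t\ \ge\ \sum_{j=1}^n a_{t,j}\max\left\{\Big(\sqrt{W^+_{t,j}}-\sqrt{W^-_{t,j}}\Big)^2,\ \frac{c_j}{\kappa}\log\cosh s_{t,j}\right\}.$$

**Proof** As in the original proof, we separate the coordinates by Jensen's inequality, but we apply it to $L$ itself. The new discrepancy $\delta_i+\boldsymbol\Lambda\cdot\mathbf x_i$ is a convex combination of the points $\delta_i+\mathrm{sign}(x_{i,j})s_j$, with weights $a_j|x_{i,j}|$, and of $\delta_i$. Let $W_j^\pm(s)$ be the value of $W_j^\pm$ when each $\delta_i$ is replaced by $\delta_i+\mathrm{sign}(x_{i,j})s$. Then

$$\Delta\ge\sum_ja_j\sum_i|x_{i,j}|\Big(L(\delta_i)-L\big(\delta_i+\mathrm{sign}(x_{i,j})s_j\big)\Big)=\sum_ja_j\int_0^{s_j}\big(W_j^+(s)-W_j^-(s)\big)\,ds .$$

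Assume $s_j\ge0$, the other case being symmetric. By Eq. (2), for $0\le s\le s_j$ we have $W_j^+(s)\ge e^{-s}W_j^+$ and $W_j^-(s)\le e^sW_j^-$. Integrating these two bounds gives the first term of the maximum. They also imply $\frac12\log(W_j^+(s)/W_j^-(s))\ge s_j-s$. Since $W_j^+(s)+W_j^-(s)\ge c_j/\kappa$, the integrand is at least $(c_j/\kappa)\tanh(s_j-s)$. Integrating this gives the second term. ■

The new term lets us compare the update with a scaled gradient step. For a vector $\mathbf w$ supported on the support of a template $\mathbf a$, define

$$\|\mathbf w\|_{\mathbf a}^2=\sum_{j:a_j>0}\frac{c_jw_j^2}{a_j}.$$

Let $c$ be the minimum of $1$ and of all the positive numbers $a_jc_j$ with $\mathbf a\in\mathcal A$. Put

$$\omega=\frac{\kappa}{\sqrt c},\qquad v_{t,j}=a_{t,j}\tanh s_{t,j},\qquad E_t=\sum_j\frac{a_{t,j}\,g_{t,j}^2}{D_{t,j}},\qquad\gamma_t=\sqrt{E_t}.$$

On every iteration,

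$$E\le2\Delta,\qquad \|\mathbf v\|_{\mathbf a}\le\sqrt\kappa\,\gamma,\qquad \|\boldsymbol\Lambda-\mathbf v\|_{\mathbf a}\le\omega\Delta. \tag{4}$$

The first inequality follows from Theorem 1 and $g_j^2/D_j\le2\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$. The second follows from Eq. (3). For the third, comparing derivatives shows that $|s-\tanh s|\le\log\cosh s$. Theorem 1 then gives

$$\|\boldsymbol\Lambda-\mathbf v\|_{\mathbf a}\le\sum_j\sqrt{a_jc_j}\,\log\cosh s_j\le\frac1{\sqrt c}\sum_ja_jc_j\log\cosh s_j\le\omega\Delta .$$

The factor $2$ in $E\le2\Delta$ would enter the exponent of our rate, so it has to be removed. The next theorem removes it in an amortized sense. The amounts by which $\Delta_t$ falls short of $E_t$ have a bounded sum, even after division by $\gamma_t$. We write $(z)_+=\max\{z,0\}$.

**Theorem 2** *Every iteration of the parallel update with $E_t>0$ satisfies*

$$\frac{(E_t-\Delta_t)_+}{\gamma_t}\ \le\ 2(\gamma_t-\gamma_{t+1})+8\sqrt\kappa\,\omega\,\Delta_t .$$

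**Proof** Replacing $x_{i,j}$ by $a_jx_{i,j}$ and $\lambda_j$ by $\lambda_j/a_j$ turns the template into $(1,\dots,1)$. It preserves the losses, the norm, $E_t$ and $c$. We may therefore assume $a_j=1$ and $\|\mathbf x_i\|_1\le1$.

Let $X$ be the matrix with rows $\mathbf x_i$, and put $|\mathbf z|_t^2=\sum_jz_j^2/D_{t,j}$, so that $\gamma_t=|\mathbf g_t|_t$. The Cauchy–Schwarz inequality gives, for all $\mathbf w\in\mathbb R^n$ and $\mathbf b\in\mathbb R^m$,

$$\|X\mathbf w\|_2\le\|\mathbf w\|_{\mathbf a},\qquad |X^{\mathrm T}\mathbf b|_t^2\le\sum_i\frac{b_i^2}{h(\delta_{t,i})}\le\kappa\|\mathbf b\|_2^2. \tag{5}$$

The discrepancies change by $\mathbf d+\mathbf d'$, where $\mathbf d=X\mathbf v$ and $\mathbf d'=X(\boldsymbol\Lambda-\mathbf v)$. By Eqs. (4) and (5), $\|\mathbf d\|_2\le\sqrt\kappa\gamma$ and $\|\mathbf d'\|_2\le\omega\Delta$. Define $\mathbf b$, $\boldsymbol\mu$ and $Q$ by

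$$b_i=L'(\delta_i+d_i+d_i')-L'(\delta_i)=L''(\delta_i)d_i+\mu_i,\qquad Q=\sum_iL''(\delta_i)d_i^2 .$$

Eq. (2) gives $|\mu_i|\le|d_i'|/2+d_i^2/4$, and hence $\|\boldsymbol\mu\|_2\le\omega\Delta/2+\kappa E/4\le\omega\Delta$. We show that the curvature term $Q$ accounts for the shortfall in progress and also forces the gradient to shrink.

We have $\mathbf g_{t+1}=\mathbf g+X^{\mathrm T}\mathbf b$ and $-\mathbf g\cdot\boldsymbol\Lambda=\sum_jD_js_j\tanh s_j\ge E$. Convexity gives $\Delta\ge-\mathbf g_{t+1}\cdot\boldsymbol\Lambda$, so

$$E-\Delta\le\mathbf b\cdot(\mathbf d+\mathbf d')\le Q+\omega\Delta\big(\sqrt\kappa\gamma+\|\mathbf b\|_2\big). \tag{6}$$

Next let $\mathbf z=\mathbf g+X^{\mathrm T}(\mathbf b-\boldsymbol\mu)$. Using $v_j=-g_j/D_j$, Eq. (5) and $L''\le h$, we get

$$|\mathbf z|_t^2=E-2Q+|X^{\mathrm T}(\mathbf b-\boldsymbol\mu)|_t^2\le E-Q .$$

Thus $|\mathbf z|_t\le\gamma-Q/(2\gamma)$. Let $\beta\ge1$ be given by $\beta^2=\max\{1,\max_jD_{t,j}/D_{t+1,j}\}$. Eq. (3) gives $\beta\le\sqrt\kappa$, and Eq. (2) gives $2\log\beta\le\|\mathbf d+\mathbf d'\|_2$. Since $\mathbf g_{t+1}=\mathbf z+X^{\mathrm T}\boldsymbol\mu$,

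$$\gamma_{t+1}\le\beta|\mathbf z|_t+\sqrt\kappa\,\omega\Delta\le\gamma-\frac{Q}{2\gamma}+(\beta-1)\gamma+\sqrt\kappa\,\omega\Delta. \tag{7}$$

We claim that

$$E-\Delta\le Q+2\sqrt\kappa\,\omega\Delta\gamma\qquad\text{and}\qquad(\beta-1)\gamma\le2\sqrt\kappa\,\omega\Delta. \tag{8}$$

If $\gamma\le\omega\Delta$, both follow from $E=\gamma^2$ and $\beta\le\sqrt\kappa$. Otherwise $\|\mathbf d+\mathbf d'\|_2\le2\sqrt\kappa\gamma$. Then $\|\mathbf b\|_2\le\sqrt\kappa\gamma$, and Eq. (6) gives the first inequality. The second holds because $(\beta-1)\gamma\le\gamma\beta\log\beta\le\kappa E\le2\kappa\Delta$ and $\kappa\le\omega$.

Eqs. (7) and (8) give $Q/\gamma\le2(\gamma-\gamma_{t+1})+6\sqrt\kappa\,\omega\Delta$. The right hand side of the first inequality in Eq. (8) is non-negative, so it also bounds $(E-\Delta)_+$. Dividing it by $\gamma$ and substituting the bound on $Q/\gamma$ proves the theorem. ■

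## 3. Rates of Convergence

We now prove the main upper bound. The competitor $\mathbf u$ is arbitrary and need not minimize the loss.

**Theorem 3** *Run the parallel update with template $\mathbf a$ on any training set. Let $\mathbf u\in\mathbb R^n$ satisfy $r=\mathrm{Loss}(\mathbf 0)-\mathrm{Loss}(\mathbf u)>0$, and put*

$$R=\|\mathbf u\|_{\mathbf a}+4\sqrt{\kappa r}+\frac{9\kappa^2r}{\sqrt c}.$$

*Then, with $p$ as in Eq. (1), for every $T\ge0$,*

$$\mathrm{Loss}(\boldsymbol\lambda_{T+1})-\mathrm{Loss}(\mathbf u)\ \le\ r\left(1+\frac{p\,r\,T}{2R^2}\right)^{-1/p}. \tag{9}$$

*In particular, the excess loss is at most $r/\Gamma$ as soon as $T\ge\dfrac{2R^2}{pr}(\Gamma^p-1)$.*

For the standard template, $\|\mathbf u\|_{\mathbf a}\le\sqrt m\,\|\mathbf u\|_\infty/\rho$. If in addition the features take values in $\{-1,+1\}$, then $c=\min\{1,m/n\}$.

The iterates may move away from $\mathbf u$. Following DeVore and Temlyakov (1996) and Mukherjee et al. (2013), we control the product of their distance from $\mathbf u$ with a power of the excess loss. The best power is obtained from Theorem 2 and from Eq. (10) below, which combines the classical inequalities of Kantorovich and Buzano.

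**Proof** Rescale as in the proof of Theorem 2, and write $\langle\mathbf w,\mathbf w'\rangle=\sum_jc_jw_jw_j'$ and $\|\cdot\|=\|\cdot\|_{\mathbf a}$. Let

$$f_t=\mathrm{Loss}(\boldsymbol\lambda_t)-\mathrm{Loss}(\mathbf u),\qquad S_t=\|\boldsymbol\lambda_t-\mathbf u\|.$$

We may assume $T\ge1$ and $f_{T+1}>0$. Then $f_t>0$ and $E_t>0$ for $t\le T$, and $\sum_{t\le T}\Delta_t\le r$.

Fix $t\le T$. Put $\mathbf w=\boldsymbol\lambda_t-\mathbf u$ and $\tilde v_j=-g_j/c_j=\nu_jv_j$, where $\nu_j=D_j/c_j\in[1/\kappa,1]$. Convexity gives $f_t\le\mathbf g\cdot\mathbf w=-\langle\mathbf w,\tilde{\mathbf v}\rangle$. Since $(1-\nu_j)(\kappa\nu_j-1)\ge0$, we have $1+\kappa\nu_j^2\le(1+\kappa)\nu_j$. Together with $\sum_jc_j\nu_jv_j^2=E$, this yields

$$\|\mathbf v-\sqrt\kappa\,\tilde{\mathbf v}\|^2\le(1+\kappa-2\sqrt\kappa)E=2\sqrt\kappa\,(p-1)E .$$

Consequently,

$$-4\sqrt\kappa\,\langle\mathbf w,\mathbf v\rangle\langle\mathbf w,\tilde{\mathbf v}\rangle\le\langle\mathbf w,\mathbf v-\sqrt\kappa\,\tilde{\mathbf v}\rangle^2\le2\sqrt\kappa\,(p-1)S_t^2E .$$

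We conclude that

$$2\langle\mathbf w,\mathbf v\rangle\le(p-1)S_t^2\,\frac{E}{f_t}, \tag{10}$$

the case $\langle\mathbf w,\mathbf v\rangle\le0$ being trivial.

Let $\theta=\min\{1,\Delta/E\}$ and split the step as $\boldsymbol\Lambda=\theta\mathbf v+(1-\theta)\mathbf v+(\boldsymbol\Lambda-\mathbf v)$. Eqs. (4) and (10), and the inequality $\Delta/f_t\le\log(f_t/f_{t+1})$, give

$$\|\mathbf w+\theta\mathbf v\|^2\le S_t^2\Big(1+(p-1)\frac{\Delta}{f_t}\Big)+\kappa\Delta\le S_t^2\Big(\frac{f_t}{f_{t+1}}\Big)^{p-1}+\kappa\Delta .$$

By Eq. (4), the other two parts of the step have total norm at most

$$B_t=\sqrt\kappa\,\frac{(E_t-\Delta_t)_+}{\gamma_t}+\omega\Delta_t .$$

Therefore $\hat S_t=S_t(f_t/r)^{(p-1)/2}$ satisfies $\hat S_{t+1}\le(\hat S_t^2+\kappa\Delta_t)^{1/2}+B_t$. By induction,

$$\hat S_{t+1}\le\Big(\|\mathbf u\|^2+\kappa\sum_{l\le t}\Delta_l\Big)^{1/2}+\sum_{l\le t}B_l .$$

Summing Theorem 2 and using $\gamma_1\le\sqrt{2r}$ bounds the last sum by $2\sqrt{2\kappa r}+9\kappa\omega r$. As $1+2\sqrt2<4$, we obtain $\hat S_t\le R$ for all $t\le T$.

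Finally, $D_j\le c_j$ implies $f_t\le\mathbf g\cdot\mathbf w\le\gamma_tS_t\le\sqrt{2\Delta_t}\,S_t$. Hence

$$f_{t+1}\le f_t-\frac{f_t^2}{2S_t^2}\le f_t\left(1-\frac{r}{2R^2}\Big(\frac{f_t}r\Big)^p\right). \tag{11}$$

Since $(1-z)^{-p}\ge1+pz$ for $0\le z<1$, the quantity $(r/f_t)^p$ grows by at least $pr/(2R^2)$ on each iteration. It starts at $1$, and Eq. (9) follows. ■

For arbitrary templates, the argument of Mukherjee et al. can be combined directly with Eq. (4). Assume that every coordinate is in the support of some template. Let $\|\mathbf w\|_{\mathcal A}$ be the minimum of $\sum_{\mathbf a\in\mathcal A}\|\mathbf w_{\mathbf a}\|_{\mathbf a}$ over all decompositions $\mathbf w=\sum_{\mathbf a}\mathbf w_{\mathbf a}$ in which $\mathbf w_{\mathbf a}$ is supported on the support of $\mathbf a$.

**Theorem 4** *For any such set of templates, Eq. (9) holds with $p$ replaced by $1+4\sqrt\kappa$ and $R$ replaced by $\|\mathbf u\|_{\mathcal A}+\omega r$.*

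**Proof** Let $S_t=\|\boldsymbol\lambda_t-\mathbf u\|_{\mathcal A}$, and again assume $f_{T+1}>0$. By the choice of $\mathbf a_t$ and Theorem 1, every $\mathbf a\in\mathcal A$ satisfies

$$\sum_j\frac{a_jg_j^2}{c_j}\le2\sum_ja_j\Big(\sqrt{W_j^+}-\sqrt{W_j^-}\Big)^2\le2\Delta_t .$$

Applying Cauchy–Schwarz to each part of an optimal decomposition gives $f_t\le\mathbf g\cdot(\boldsymbol\lambda_t-\mathbf u)\le\sqrt{2\Delta_t}\,S_t$. By Eq. (4),

$$S_{t+1}\le S_t+\sqrt{2\kappa\Delta_t}+\omega\Delta_t\le S_t\Big(1+2\sqrt\kappa\,\frac{\Delta_t}{f_t}\Big)+\omega\Delta_t .$$

Thus $S_t(f_t/r)^{2\sqrt\kappa}$ increases by at most $\omega\Delta_t$ on iteration $t$, and never exceeds $\|\mathbf u\|_{\mathcal A}+\omega r$. Eq. (11) now holds with the new parameters, and we finish as before. ■

## 4. A Matching Lower Bound

In this section we show that the number of iterations in Theorem 3 is optimal up to the factor $10/(1-\kappa^{-1/2})^2$, for every accuracy.

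**Theorem 5** *For every $\varepsilon>0$ and $\Gamma>1$ there is a training set whose log-loss has a unique minimizer $\mathbf u$, and on which the standard parallel update satisfies $\mathrm{Loss}(\boldsymbol\lambda_{T+1})-\mathrm{Loss}(\mathbf u)>r/\Gamma$ for all*

$$T\ \le\ \frac{(1-\kappa^{-1/2})^2}{5}\cdot\frac{R^2}{pr}\,(\Gamma^p-1).$$

*Here $r$ and $R$ are as in Theorem 3. Moreover, there is a sequence of such training sets along which $m$, $n$, $r$ and the targets stay fixed, while $\|\mathbf u\|_{\mathbf a}\to\infty$ and $R/\|\mathbf u\|_{\mathbf a}\to1$.*

The last assertion shows that a larger additive term cannot buy a smaller exponent. No bound of $(C\|\mathbf u\|_{\mathbf a}^2/r+\Psi)\Gamma^{p'}$ iterations holds with $p'<p$, where $C$ depends on $\varepsilon$ and $\Psi$ is any function of $\varepsilon$, $m$, $n$, $r$ and the targets.

The construction exploits the denominators $D_j$ in Eq. (3). Each of many coordinates first drifts away from its optimal value while its denominator is small. The denominator then grows by a factor close to $\kappa$, and the coordinate has to return slowly. We first arrange this behavior in continuous time.

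Call $F:\mathbb R^d\to\mathbb R$ a *hinge sum* if $F=\sum_i(\ell_i)_+$ for finitely many homogeneous linear functions $\ell_i$. Such a function attains its minimum, zero, at the origin. Call a continuous piecewise linear path $\boldsymbol\xi:[0,\tau]\to\mathbb R^d$ *$(\Gamma,Z)$-slow* for $F$ if

$$F(\boldsymbol\xi(\tau))>F(\boldsymbol\xi(0))/\Gamma\qquad\text{and}\qquad\tau F(\boldsymbol\xi(0))>Z\,\|\boldsymbol\xi(0)\|_2^2 .$$

**Lemma 6** *Let $k>1$, $\Gamma>1$, $p_k=(1+k^2)/(2k)$, and*

$$0<Z<\frac{(1-1/k)^2}{4p_k}\,(\Gamma^{p_k}-1).$$

*There are a dimension $d$, a hinge sum $F$, homogeneous linear functions $\chi_1,\dots,\chi_d$, and a $(\Gamma,Z)$-slow path $\boldsymbol\xi$, with the following properties in the interior of each linear piece of the path.*

1. *For every $j$, either $\xi_j$ is constant, or $\chi_j(\boldsymbol\xi)$ is identically $0$ or identically $1$.*
2. *The vector with entries $-k^{-2\chi_j(\boldsymbol\xi)}\dot\xi_j$ is a subgradient of $F$ at $\boldsymbol\xi$.*

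The second lemma says that the discrete update can be made to follow such a path.

**Lemma 7** *Let $\boldsymbol\xi$ be a $(\Gamma,Z)$-slow path for a hinge sum $F$, where $Z>0$. Let $\psi_1,\dots,\psi_d$ be affine functions such that, away from the breakpoints of the path, the vector with entries $-h(\psi_j(\boldsymbol\xi))\dot\xi_j$ is a subgradient of $F$ at $\boldsymbol\xi$. Then there is a sequence of training sets, each with a unique minimizer $\mathbf u$, on which the standard parallel update has excess loss greater than $r/\Gamma$ after any $T\le ZR^2/r$ iterations. Along the sequence $m$, $n$, $r$ and the targets are fixed, $\|\mathbf u\|_{\mathbf a}\to\infty$, and $R/\|\mathbf u\|_{\mathbf a}\to1$.*

Both lemmas are proved in Appendix A.

**Proof of Theorem 5:** For $Y>0$ let $k=\sqrt{h(Y)/h(0)}>1$. Take $F$, $\chi_j$ and $\boldsymbol\xi$ from Lemma 6, and set $\psi_j=Y(1-\chi_j)$. Whenever coordinate $j$ is moving, $h(\psi_j)=h(Y)k^{-2\chi_j}$. The path $t\mapsto\boldsymbol\xi(t/h(Y))$ therefore satisfies the subgradient condition of Lemma 7, and its duration is $h(Y)\tau$. So Lemma 7 can be applied with any positive

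$$Z<h(Y)\,\frac{(1-1/k)^2}{4p_k}\,(\Gamma^{p_k}-1).$$

As $Y\to\infty$ we have $h(Y)\to1$, $k\to\sqrt\kappa$ and $p_k\to p$. For large $Y$ we may thus take $Z=(1-\kappa^{-1/2})^2(\Gamma^p-1)/(5p)$. ■

## 5. Implications for Classification

For labels $y_i\in\{-1,+1\}$, the logistic loss is $\sum_i\log(1+e^{\delta_i})$ with $\delta_i=-y_i\boldsymbol\lambda\cdot\mathbf x_i$. The parallel update of Collins et al. (2002) is the update of Section 2 applied to the vectors $-y_i\mathbf x_i$ with zero targets, using $q^-(\delta)=1/(1+e^{-\delta})$ and $q^+=0$. Now $h=q^-$ has no positive lower bound, which corresponds to $\kappa=\infty$. Since there are no targets to supply offsets, the following statement uses a non-zero starting point.

**Theorem 8** *For every $\Gamma>1$ and every $Z>0$ there are a classification training set, whose logistic loss has a unique minimizer $\mathbf u$, and a vector $\boldsymbol\lambda_1$ with excess loss $r>0$, with the following property. The standard parallel update started at $\boldsymbol\lambda_1$ has excess loss greater than $r/\Gamma$ after any $T\le Z\|\boldsymbol\lambda_1-\mathbf u\|_{\mathbf a}^2/r$ iterations.*

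The proof is a variation on that of Lemma 7 and follows it in Appendix A.

## 6. Discussion

The worst-case behavior of the parallel log-additive update is governed by one number, the ratio $\kappa$ between the supremum and the minimum of $q^++q^-$. The slowdown comes from the variation of the denominators $D_{t,j}$ over time. Indeed, by Eqs. (2) and (5), the step $-a_jg_j/c_j$ is a gradient step on a function that is $\frac12$-smooth in the fixed norm $\|\cdot\|_{\mathbf a}$. The standard analysis of gradient descent bounds its excess loss by $\|\mathbf u\|_{\mathbf a}^2/(2T)$ for every $\varepsilon$. Theorem 5 separates the two methods polynomially as soon as $\varepsilon>0$.

Analyses of variable metric methods commonly assume that the changes of metric are summable (Combettes and Vũ, 2013). Knyazev and Lashuk (2007) showed that an adversarially varying preconditioner can remove the advantage of conjugate gradients over steepest descent. In Theorem 5 the harmful sequence of metrics is generated by the algorithm itself on a fixed training set. That set depends on $\Gamma$, so the theorem is consistent with linear rates whose constants depend on the data.

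Several questions are left open. We have not shown that the additive terms in $R$ are necessary. The exponent in Theorem 4 is at most $9p$, so it has the best order possible for a bound covering all template sets, but we do not claim that it is exact. Our upper bounds use the boundedness of $h$, and hence do not cover the exp-loss or the comb-loss of Dekel et al. It would also be interesting to prove Theorem 8 with $\boldsymbol\lambda_1=\mathbf 0$.

## Appendix A. Technical Proofs

The proof of Lemma 6 prescribes a self-similar trajectory and then builds a function around it. This general strategy is familiar from lower bounds for matching pursuit (Klusowski and Siegel, 2023) and from convex interpolation (Taylor et al., 2017).

**Proof of Lemma 6:** Let $\theta>0$ be small, and set

$$G=1+k\theta,\qquad H=1-\theta,\qquad\sigma=\sqrt{GH},\qquad\beta=\sqrt{H/G}<1 .$$

Define $P_j=\beta^j$ for $j\ge0$ and $P_j=\beta^{-j-1}/\sigma$ for $j<0$. For $s\in\mathbb Z$ define $\mathbf w^s,\mathbf n^s\in\ell_2(\mathbb Z)$ by

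$$w^s_j=\sigma^sP_{j-s},\qquad n^s_j=\begin{cases}-(\theta/k)\,w^s_j&j>s\\0&j=s\\ \theta\,w^s_j&j<s.\end{cases}$$

Passing from $\mathbf w^s$ to $\mathbf w^{s+1}$ multiplies coordinate $j$ by $G$ if $j>s$, by $1$ if $j=s$, and by $H$ if $j<s$. Hence

$$n_j^s=-k^{-2}(w_j^{s+1}-w_j^s)\quad(j>s),\qquad n_j^s=-(w_j^{s+1}-w_j^s)\quad(j\le s). \tag{12}$$

*Inner products.* Shifting indices shows that $\mathbf n^s\cdot\mathbf w^t=\sigma^{2s}b_{t-s}$, where

$$b_t=\theta\sum_{j<0}P_jw^t_j-\frac\theta k\sum_{j>0}P_jw^t_j .$$

For integers $l\ge0$, summing geometric series gives

$$\sum_{j<0}P_jw_j^{1+l}=\frac{H^l}{G-H},\qquad\sum_{j>0}P_jw_j^{1+l}=H^l\Big(l+\frac{GH}{G-H}\Big),$$

$$\sum_{j<0}P_jw_j^{-l}=\frac{G^{-l}}H\Big(l+\frac1{G-H}\Big),\qquad\sum_{j>0}P_jw_j^{-l}=\frac{G^{-l}H}{G-H}.$$

The terms linear in $l$ come from the indices $1\le j\le l$ and $-l\le j\le-1$, respectively. Since $G-H=(k+1)\theta$, we obtain

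$$b_0=\frac{1/H-H/k}{k+1},\qquad b_1=\frac{1-GH/k}{k+1},$$

$$b_{1+l}=H^l\Big(b_1-\frac{l\theta}k\Big),\qquad b_{-l}=G^{-l}\Big(b_0+\frac{l\theta}H\Big).$$

These values satisfy $b_1=H(b_0-\theta/k)=Gb_0-\theta/H$. For small $\theta$ we have $0<b_1<b_0$. The ratio $\alpha=b_1/b_0\in(0,1)$ then satisfies

$$\frac\alpha H=1-\frac{\theta}{kb_0},\qquad\frac G\alpha=1+\frac{\theta}{Hb_1}.$$

Bernoulli's inequality and $b_1<b_0$ now give

$$\frac{b_{1+l}}{b_1}\le H^l\Big(1-\frac{\theta}{kb_0}\Big)^l=\alpha^l,\qquad\frac{b_{-l}}{b_0}\le G^{-l}\Big(1+\frac{\theta}{Hb_1}\Big)^l=\alpha^{-l}.$$

That is, $b_t\le b_0\alpha^t$ for all $t\in\mathbb Z$, with equality for $t=0$ and $t=1$.

Let $N$ be the largest integer with $\alpha^N>1/\Gamma$. Put

$$z_s=\frac{\alpha^s}{\sqrt{N+2}},\qquad\mathbf g^s=\frac{z_s}{\sigma^{2s}b_0}\,\mathbf n^s .$$

Then

$$\mathbf g^s\cdot\mathbf w^t\le z_t\ \text{ for all }s,t,\quad\text{with equality for }t\in\{s,s+1\}. \tag{13}$$

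We only use $\mathbf w^0,\dots,\mathbf w^N$ and $\mathbf n^0,\dots,\mathbf n^{N-1}$. On the block of indices $j<0$ all these vectors are multiples of one unit vector, and the same is true on the block $j\ge N$. We replace the two blocks by the coefficients of these unit vectors, indexed by $-1$ and $N$. This preserves inner products and Eq. (12), and places the vectors in $\mathbb R^{N+2}$.

*The function and the path.* Add variables $z,\zeta_0,\dots,\zeta_N$, write $\boldsymbol\xi=(\mathbf w,z,\boldsymbol\zeta)$, and let

$$F(\boldsymbol\xi)=(z)_++\sum_{s=0}^{N-1}(\mathbf g^s\cdot\mathbf w-z)_++\sum_{j=0}^N(\zeta_j-z)_+ .$$

The path has pieces $s=0,\dots,N-1$. On piece $s$ the pair $(\mathbf w,z)$ moves at constant velocity from $(\mathbf w^s,z_s)$ to $(\mathbf w^{s+1},z_{s+1})$, in time

$$\tau_s=\frac{\sigma^{2s}b_0}{z_s}+(s+2)(z_s-z_{s+1}).$$

Throughout, $\zeta_j=\min\{z_j,z\}$. By Eq. (13), $F=z>0$ along the path.

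To the coordinate $w_j$ with $0\le j<N$ assign the function $\chi=(\zeta_j-\zeta_{j+1})/(z_j-z_{j+1})$. It equals $1$ before piece $j$ and $0$ after it, and $w_j$ is constant during piece $j$. To $w_N$ assign $\chi=\zeta_N/z_N$, which equals $1$ along the path. To all other coordinates assign $\chi=0$. Property 1 follows.

To verify property 2 on piece $s$, put $\pi=\sigma^{2s}b_0/(z_s\tau_s)$ and $\nu=(z_s-z_{s+1})/\tau_s$. These numbers are positive and satisfy $\pi+(s+2)\nu=1$. The hinges $(\mathbf g^s\cdot\mathbf w-z)_+$ and $(\zeta_j-z)_+$ for $j\le s$ are at their kinks, so we may give them slopes $\pi$ and $\nu$, respectively. The hinge $(z)_+$ has slope $1$. All other hinges have non-positive arguments and may be given slope $0$. The resulting subgradient has the following components:

- $\pi\mathbf g^s=\mathbf n^s/\tau_s$ in the variables $\mathbf w$;
- $1-\pi-(s+1)\nu=\nu=-\dot z$ in the variable $z$;
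- $\nu=-\dot\zeta_j$ for $j\le s$, and $0=-\dot\zeta_j$ for $j>s$.

By Eq. (12), this is the required vector.

*Slowness.* The choice of $N$ gives $z_N>z_0/\Gamma$. With $\tau=\sum_s\tau_s$, we also have

$$\frac{\tau F(\boldsymbol\xi(0))}{\|\boldsymbol\xi(0)\|_2^2}\ \ge\ \frac{b_0}{\|\mathbf w^0\|_2^2+1}\sum_{s=0}^{N-1}\Big(\frac{\sigma^2}\alpha\Big)^s. \tag{14}$$

Here $\|\mathbf w^0\|_2^2=(G+1/H)/(G-H)$. As $\theta\to0$,

$$b_0\to\frac{k-1}{k(k+1)},\qquad\theta\|\mathbf w^0\|_2^2\to\frac2{k+1},\qquad\frac{\log(1/\alpha)}\theta\to\frac{2k}{k-1},\qquad\frac{\log(\sigma^2/\alpha)}\theta\to\frac{k^2+1}{k-1}.$$

It follows that $\alpha^{-N}\to\Gamma$ and $(\sigma^2/\alpha)^N\to\Gamma^{p_k}$. The right hand side of Eq. (14) therefore tends to

$$\frac{k-1}{k(k+1)}\cdot\frac{k+1}2\cdot\frac{k-1}{k^2+1}\,(\Gamma^{p_k}-1)=\frac{(1-1/k)^2}{4p_k}\,(\Gamma^{p_k}-1).$$

This exceeds $Z$, so the path is $(\Gamma,Z)$-slow for small $\theta$. ■

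**Proof of Lemma 7:** We first approximate $F$ by a sum of log-losses, using a large parameter $A$. We then make the steps of the algorithm short, using a second large parameter $K$.

*Smoothing.* Write $F=\sum_i(\ell_i)_+$. For a large constant $C_0$, let

$$\tilde F=\sum_i\big|\tfrac12\ell_i\big|+\Big|C_0+\tfrac12\sum_i\ell_i\Big| .$$

Then $\tilde F\ge F+C_0$ everywhere, with equality on an open ball containing the origin and the path. Thus $\tilde F$ is minimized at the origin and has the same subgradients as $F$ on the path. Write $\tilde F=\sum_i|\phi_i|$ with $\phi_i$ affine. For $A\ge1$ define

$$F_A(\boldsymbol\eta)=\frac1A\Big[\sum_iL(A\phi_i(\boldsymbol\eta))+2\sum_{j=1}^dL(\psi_j(\boldsymbol\eta))+\sum_{j=1}^dL(\sqrt A\,\eta_j)\Big].$$

The functions $L(\delta)-|\delta|$ and $L'$ are bounded. Hence $F_A\to\tilde F$ uniformly on bounded sets as $A\to\infty$, and $\nabla F_A$ is bounded uniformly in $A$. The last sum makes $F_A$ strictly convex and coercive. Its minimizer $\boldsymbol\eta^\star$ satisfies

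$$0\ge A\big(F_A(\boldsymbol\eta^\star)-F_A(\mathbf 0)\big)\ge A\big(\tilde F(\boldsymbol\eta^\star)-\tilde F(\mathbf 0)\big)+\sqrt A\,\|\boldsymbol\eta^\star\|_1-O(1),$$

so $\boldsymbol\eta^\star\to\mathbf 0$.

Let $M(\boldsymbol\eta)$ be the diagonal matrix with entries $h(\psi_j(\boldsymbol\eta))$, and let $\boldsymbol\eta(t)$ solve

$$M(\boldsymbol\eta)\dot{\boldsymbol\eta}=-\nabla F_A(\boldsymbol\eta),\qquad\boldsymbol\eta(0)=\boldsymbol\xi(0). \tag{15}$$

Let $U$ be the compact set of points within distance $1$ of the path. On $U$ the entries of $M$ are Lipschitz and bounded away from zero. In particular, $\dot{\boldsymbol\eta}$ is bounded uniformly in $A$ while $\boldsymbol\eta$ stays in $U$.

Put $\mathbf e=\boldsymbol\eta-\boldsymbol\xi$ and $V=\mathbf e\cdot M(\boldsymbol\xi)\mathbf e$. While $\boldsymbol\eta\in U$, and away from the breakpoints,

$$\dot V=\mathbf e\cdot\Big(\frac{d}{dt}M(\boldsymbol\xi)\Big)\mathbf e+2\,\mathbf e\cdot\big(M(\boldsymbol\xi)-M(\boldsymbol\eta)\big)\dot{\boldsymbol\eta}-2\,\mathbf e\cdot\nabla F_A(\boldsymbol\eta)-2\,\mathbf e\cdot M(\boldsymbol\xi)\dot{\boldsymbol\xi}.$$

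The first two terms sum to at most $CV$, with $C$ independent of $A$. By convexity and the subgradient hypothesis, the last two sum to at most

$$2\big(F_A(\boldsymbol\xi)-F_A(\boldsymbol\eta)\big)+2\big(\tilde F(\boldsymbol\eta)-\tilde F(\boldsymbol\xi)\big)\le4\sup_U|F_A-\tilde F| .$$

Since $V(0)=0$, Grönwall's inequality shows that for large $A$ the solution stays in the interior of $U$ up to time $\tau$, and that it converges uniformly to $\boldsymbol\xi$ as $A\to\infty$. The inequalities defining slowness are strict. We can therefore fix $A$ so that $r_A=F_A(\boldsymbol\xi(0))-F_A(\boldsymbol\eta^\star)$ is positive and

$$F_A(\boldsymbol\eta(\tau))-F_A(\boldsymbol\eta^\star)>r_A/\Gamma,\qquad\tau r_A>Z\,\|\boldsymbol\xi(0)-\boldsymbol\eta^\star\|_2^2. \tag{16}$$

*The training set.* We use $n=2d$ weights, denoted $\lambda_j$ and $\lambda_j'$, and associate with them the point

$$\eta_j=\xi_j(0)+\frac{\lambda_j+\lambda_j'}{2K}.$$

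Every affine function of the weights is the discrepancy of an example. Take one example for each of the discrepancies

$$A\phi_i(\boldsymbol\eta),\qquad\psi_j(\boldsymbol\eta)+\tfrac12(\lambda_j-\lambda_j'),\qquad\psi_j(\boldsymbol\eta)-\tfrac12(\lambda_j-\lambda_j'),\qquad\sqrt A\,\eta_j. \tag{17}$$

The number of examples and their targets do not depend on $K$. The instances span $\mathbb R^{2d}$, so the loss is strictly convex and coercive, and has a unique minimizer $\mathbf u$.

For each $j$, exchanging $\lambda_j$ and $\lambda_j'$ permutes the examples. Hence $\mathbf u$ and all the iterates lie in the subspace $\boldsymbol\lambda=\boldsymbol\lambda'$, on which the loss equals $AF_A(\boldsymbol\eta)$. It follows that

$$r=Ar_A,\qquad u_j=u_j'=K(\eta_j^\star-\xi_j(0)).$$

Now let $K\to\infty$. The entries $\pm\frac12$ displayed in Eq. (17) are perturbed by $O(1/K)$, and all other entries of the instances are $O(1/K)$. So $\rho$, $c$ and every $c_j$ equal $1+O(1/K)$, and

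$$R^2\sim\|\mathbf u\|_{\mathbf a}^2\sim2K^2\|\boldsymbol\xi(0)-\boldsymbol\eta^\star\|_2^2 .$$

On the subspace $\boldsymbol\lambda=\boldsymbol\lambda'$, the entries $\pm\frac12$ cancel in the gradient but add up in the denominator. For both $\lambda_j$ and $\lambda_j'$ we get

$$g_j=\frac A{2K}\,\partial_jF_A(\boldsymbol\eta),\qquad D_j=h(\psi_j(\boldsymbol\eta))+O(1/K).$$

By Eq. (3), one iteration changes $\eta_j$ by

$$-\frac\rho K\operatorname{artanh}\frac{g_j}{D_j}=-\frac A{2K^2}\left(\frac{\partial_jF_A(\boldsymbol\eta)}{h(\psi_j(\boldsymbol\eta))}+O(1/K)\right),$$

uniformly on $U$. This is Euler's method for the smooth equation (15), with step $A/(2K^2)$ and a perturbation of the vector field that tends uniformly to zero. The point reached after $T_K=\lceil2K^2\tau/A\rceil$ iterations therefore converges to $\boldsymbol\eta(\tau)$. Moreover,

$$\frac{rT_K}{R^2}\to\frac{\tau r_A}{\|\boldsymbol\xi(0)-\boldsymbol\eta^\star\|_2^2}.$$

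By Eq. (16), for all large $K$ we have $T_K>ZR^2/r$, and the excess loss after $T_K$ iterations exceeds $r/\Gamma$. The loss never increases, so the same holds after fewer iterations. ■

**Proof of Theorem 8:** In this proof $L(\delta)=\log(1+e^\delta)$ and $h(\delta)=1/(1+e^{-\delta})$. The upper limit on $Z$ in Lemma 6 tends to infinity with $k$. Choose $k$ for which that lemma gives a $(\Gamma,2Z)$-slow path $\boldsymbol\xi$ for a hinge sum $F=\sum_i(\ell_i)_+$. Choose $Y>0$ with $h(-Y)=1/(2k^2)$, and set $\psi_j=-Y\chi_j$. Since $h(0)=\frac12$, the path $t\mapsto\boldsymbol\xi(2t)$ is $(\Gamma,Z)$-slow and satisfies the subgradient condition of Lemma 7.

Let $\eta_j=(\lambda_j+\lambda_j')/(2K)$, and start the algorithm from $\boldsymbol\lambda=\boldsymbol\lambda'=K\boldsymbol\xi(0)$. In place of Eq. (17), take examples whose values of $\delta$ are

$$A\ell_i(\boldsymbol\eta),\qquad\psi_j(\boldsymbol\eta)\pm\tfrac12(\lambda_j-\lambda_j'),\qquad\pm\sqrt A\,\eta_j .$$

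These are homogeneous linear functions of the weights, so they define a classification training set. Let $AF_A$ be its loss on the subspace $\boldsymbol\lambda=\boldsymbol\lambda'$.

The functions $L(\delta)-(\delta)_+$ and $L'$ are bounded, and $L(\delta)+L(-\delta)\ge|\delta|$. As before, it follows that the loss has a unique minimizer, that $F_A\to F$ uniformly on bounded sets with uniformly bounded gradients, and that the minimizer of $F_A$ tends to the origin. Every feature takes both signs, so $W_j^\pm>0$ and the update is well defined. From Eq. (15) on, the only properties of $h$ used in the proof of Lemma 7 are that it is smooth, positive and bounded. That argument therefore applies with $F$ in place of $\tilde F$, and with the displacement from the starting point to the minimizer in place of $\mathbf u$. It gives the claim with $\|\boldsymbol\lambda_1-\mathbf u\|_{\mathbf a}$ in place of $R$. ■
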